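\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ind}{\mathbf 1}

\title{When Is a Batch as Good as a Simulator?\\ The Case of Smooth Transition Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch mode reinforcement learning (RL) with artificial trajectories uses $n$ logged transitions in place of a simulator. We determine for how many steps this can be done so that no on-line algorithm can tell the difference, in total variation. We consider systems on a $d$-dimensional periodic state-action space whose $k$-dimensional outcome (the next state, possibly with a noisy cost) has a $\beta$-H\"older density bounded above and below. The batch is sampled uniformly, initial states are random, and continuous actions, if any, are randomized. Up to logarithmic factors, the answer is $n^{\min(1,\alpha)}$, where $\alpha=2\beta/d$ for $\beta\le2$ and
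$\alpha=\frac4d+\frac{2(\beta-2)(d+2)}{d(d+k+2)}$ for $\beta>2$.
The batch therefore replaces a linear number of simulator calls when $\beta$ is above $\frac d2+\frac{k(d-4)_+}{2(d+2)}$, and cannot do so when $\beta$ is below it. Within this budget, simulation-based policy search keeps its guarantees when it is run from the batch. Our algorithm stitches nearby transitions and corrects the result by rejection sampling. The matching impossibility result holds for all methods.
\end{abstract}

\section{Introduction}

We consider the control of a Markov decision process (MDP) with a continuous state space, in the batch mode setting. The system is known only through $n$ one-step transitions, each made of a state, an action, a cost and a successor state. Many policy search methods are designed for a simulator, and so cannot use such data directly.

The model-free Monte Carlo (MFMC) method \cite{mfmc,synthesis} bridges this gap by stitching nearby transitions into artificial trajectories. Fonteneau and Prashanth \cite{source} feed these trajectories to simultaneous perturbation gradient and Newton schemes. They point out that stitching introduces a bias which the convergence theory of these schemes does not cover, and they ask for conditions under which this bias is negligible.

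We study that question for all algorithms at once, and for all ways of building the trajectories. An \emph{emulator} holds the batch and answers simulator calls. It succeeds for $m$ steps if the law of the whole interaction is close, in total variation, to its law under the real system. The bias is then negligible for every purpose, because iterates, estimates and returned policies all have nearly the law they would have on-line. How large can $m$ be?

We answer this, up to logarithms, for periodic systems with smooth transition densities bounded above and below. The batch is uniformly sampled, and initial states and continuous actions have bounded densities. Let $d$ be the dimension of a state-action pair, $k$ that of an outcome, and $\beta$ the joint smoothness of the density. The largest possible $m$ is $n^{\min(1,\alpha)}$, with
\begin{equation}\label{eq:alpha}
\alpha=\begin{cases}\dfrac{2\beta}d,&\beta\le2,\\[2ex]
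\dfrac4d+\dfrac{2(\beta-2)(d+2)}{d(d+k+2)},&\beta>2.\end{cases}
\end{equation}
We have $\alpha>1$ exactly when $\beta$ exceeds
\begin{equation}\label{eq:star}
\beta^*=\frac d2+\frac{k\,(d-4)_+}{2(d+2)} .
\end{equation}
Above this threshold, on-line interaction is worth at most a constant factor more than batch data, whatever the task. This is so even though the batch is far too small to learn the model to the accuracy that such a simulation would need.

Dimension four is critical. Up to $d=4$, the threshold is the value $d/2$ familiar from nonparametric regression. Beyond it, one has to cancel the second-order error of stitching. This requires negative weights, and a sampler can realize negative weights only to a limited extent. The second line of \eqref{eq:alpha} measures that extent. If the density is smooth in the state and action only, we show that the exponent stops at $4/d$. No amount of smoothness then gives a linear number of steps when $d\ge5$.

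To our knowledge, these are the first matching upper and lower bounds for simulating a continuous-state MDP from batch data.

\section{Related work}

This work draws on off-line simulation in RL and on the comparison of statistical experiments.

The analyses of MFMC \cite{mfmc,synthesis,source} bound the bias and variance of a value estimate under Lipschitz assumptions. Giegrich et al.\ \cite{knn} prove consistency of a related resampling method for episodic data. These results need no densities, but they do not control the law of the artificial trajectories in total variation. The closest work on our criterion is the replay method for bandits \cite{replay} and its extension to MDPs by Mandel et al.\ \cite{mandel}, who use queues of logged transitions and rejection sampling. Their evaluators need exact matches of states, or else accept whole episodes using the known logging policy. Tang et al.\ \cite{tang} handle rich observations through discrete latent states. One can also fit the transition density and simulate from the fit. The usual squared error $n^{-2\beta/(2\beta+d+k)}$ (see, e.g., \cite{bilodeau}) then justifies only $m\ll n^{2\beta/(2\beta+d+k)}$, which is polynomially smaller than our bound for every $\beta$.

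Our criterion is an interactive form of Le Cam's deficiency. In regression with Gaussian noise, regular and random designs are asymptotically equivalent when $\beta>d/2$ \cite{brownlow,reiss}. Here the whole conditional law is unknown, and the threshold changes. Sample amplification \cite{amp1,amp2} showed that producing convincing samples can be easier than learning. It concerns more samples from the same law, whereas we must answer at new states and actions.

We use several known tools: barycentric interpolation \cite{munos}, local polynomial reproduction \cite{wendland}, acceptance with an estimated probability \cite{kennedy,keane}, and series estimates of a reciprocal \cite{booth}. The test in our lower bound adapts the tracing and score attacks of differential privacy \cite{trace,score}.

\section{The Setting}

Let $\T=\mathbb R/\mathbb Z$. The state space is $\mathcal X=\T^{d_{\mathcal X}}$, with $d_{\mathcal X}\ge1$. The action space is $\mathcal U=\T^{d_{\mathcal U}}\times\mathcal A$, where $d_{\mathcal U}\ge0$ and $\mathcal A$ is a finite set of labels. Finite action spaces correspond to $d_{\mathcal U}=0$.

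A state-action pair $z=(x,u)$ produces an \emph{outcome} $y\in\mathcal Y$ with unknown density $p(y|z)$. If the cost is a known function of the transition, the outcome is the next state and $\mathcal Y=\mathcal X$. Otherwise it also includes the cost, and $\mathcal Y=\mathcal X\times[0,1]$. We write
\[
d=d_{\mathcal X}+d_{\mathcal U},\qquad k=\dim\mathcal Y\in\{d_{\mathcal X},d_{\mathcal X}+1\},\qquad D=d+k,\qquad \ell=\lceil\log n\rceil .
\]
The batch is $\mathcal F_n=\{(z^l,y^l)\}_{l=1}^n$. Given the \emph{design} $(z^l)_l$, the outcomes are independent with densities $p(\cdot|z^l)$. Fix a constant $\kappa>1$.

\begin{definition}[Learner]
A learner makes queries $z_t=(x_t,u_t)$ and receives outcomes $y_t$, for $t=1,\dots,m$. The state $x_t$ is either the next state contained in $y_{t-1}$, or a fresh draw from an initial law with density at most $\kappa$. The latter is used at $t=1$. Restarts and actions follow any randomized rule of the history, subject to one condition: given the history and $x_t$, the continuous part of $u_t$ has density at most $\kappa$. The \emph{transcript} is $(z_t,y_t)_{t\le m}$.
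\end{definition}

For finite action spaces, the choice of actions is thus unrestricted.

\begin{definition}[Emulator]
An emulator is a randomized rule that produces $y_t$ from $\mathcal F_n$, the queries $z_1,\dots,z_t$ and its own past. It does not know $p$. Its \emph{error}, for a given $p$ and learner, is the total variation distance between the laws of the emulated and the real transcript. The former law includes the randomness of the batch.
\end{definition}

The internal variables of a learner have the same conditional law given the transcript in both cases. The error therefore also bounds the distance between the laws of anything that the learner computes.

\section{Algorithm Structure}\label{sec:structure}

The emulator is given the smoothness $\beta$ and the bound $\kappa$ on $p$ and $1/p$. It sees the whole design, but looks at an outcome only when the procedure says that it is \emph{revealed}. A query $z$ is answered in rounds:
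\begin{enumerate}
\item[\bf(i)] reveal the outcome $y$ of an unused transition near $z$, which is the \emph{proposal};
\item[\bf(ii)] using other transitions, estimate the relative error of the proposal density at $y$;
\item[\bf(iii)] accept $y$ with a probability that cancels this error on average, and otherwise start a new round.
\end{enumerate}
The estimate in step (ii) is extremely noisy, and is zero in almost all rounds. This does no harm as long as it is bounded, because only its mean affects the law of the answer.

We use three scales $h\ll s\ll\bar s$. They are reciprocals of integers, chosen so that
\begin{equation}\label{eq:scales}
nh^d\asymp\ell^3,\qquad ns^D\asymp\ell^{15}\eta\quad\text{with }\eta=(h/s)^2,\qquad n\bar s^D\asymp\ell^{12}.
\end{equation}
Up to logarithms, $h=n^{-1/d}$, $s=n^{-(d+2)/(d(D+2))}$ and $\bar s=n^{-1/D}$. A \emph{$\rho$-cell} is a cube of the grid of side $\rho$, either in $\mathcal Y$ or in the copy of $\T^d$ attached to a label. A \emph{box} is the product of a state-action cell and an outcome cell.

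The batch is first split into three piles, one for each scale. To do this, we take a state-action grid whose cells have volume at least $\ell^2/n$ and of that order, and deal the transitions of each cell evenly among the piles.

\begin{remark}
The middle relation in \eqref{eq:scales} determines the exponent. Stitching at distance $h$ distorts features of size $s$ by a fraction $\eta$. A rejection can react to such a feature only if another transition falls in the same box, which has probability about $ns^D$. Correction is possible as long as $ns^D$ exceeds $\eta$.
\end{remark}

\section{Probing the Transition Density}\label{sec:probe}

A \emph{probe} at scale $\rho\in\{s,\bar s\}$ returns a nearly unbiased estimate of $p(y|z')$ at a given point. We call probes at scale $s$ \emph{fine}, and those at scale $\bar s$ \emph{coarse}. Let $r=\lceil\beta\rceil-1$.

\begin{lemma}[Polynomial reproduction, cf.\ \cite{wendland}]\label{lem:poly}
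There is an integer $M=M(d,r)$ with the following property. Cut a cube of $\mathbb R^d$ into $M^d$ equal subcubes, and take a point $z^i$ in each. For every $z'$ in the cube, there are weights with $\sum_i|w_i|\le2$ such that $\sum_iw_iP(z^i)=P(z')$ for all polynomials $P$ of degree at most $r$.
\end{lemma}
\begin{proof}
On the unit cube, $\sup|\nabla P|\le C\sup|P|$ by equivalence of norms. Hence $\sup|P|\le2\max_i|P(z^i)|$ for large $M$. Extend the functional $(P(z^i))_i\mapsto P(z')$ by the Hahn--Banach theorem.
\end{proof}

In each state-action $\rho$-cell, we group the transitions of the pile for scale $\rho$ into as many disjoint \emph{tuples} as possible, each tuple having one transition in every subcube. From these we form $\ell^{11}$ \emph{layers} of $2N$ tuples each, where $N=\lfloor n\rho^d/\ell^{12}\rfloor$. The other tuples form the \emph{reserve} of the cell.

To \emph{open} an outcome cell $B'$ in a layer is to reveal those outcomes of the layer that lie in $B'$. These are called \emph{hits}. A tuple is \emph{intact} if none of its outcomes has been revealed. Let $\Phi$ be the reproducing kernel of the polynomials of degree at most $r$ in $L^2(B')$. By scaling, $|\Phi|\le C\rho^{-k}$.

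\begin{definition}[Probe at $(z',y)$]
Let $B\times B'$ be the box that contains $(z',y)$.
\begin{enumerate}
\item Take the first layer of $B$ in which $B'$ has not been opened. Let $A$ be the union of the cells already opened in it, and select its first $N$ intact tuples.
\item Open $B'$ in this layer. Using for each tuple its weights at $z'$ from Lemma~\ref{lem:poly}, set
\[
\hat g=\frac1N\sum_{\text{selected tuples}}\ \sum_i w_i\,\Phi(y,y^i)\,\ind\{y^i\in B'\}.
\]
Replace $\hat g$ by $0$ if there are more than $\ell^2$ hits.
\item Reveal an unused tuple of the reserve, and set $\hat S=\sum_iw_i\ind\{y^i\notin A\}$ with its weights at $z'$.
\item Return $\hat g\hat S$.
\end{enumerate}
The probe \emph{fails}, before revealing anything, if the layer, the intact tuples or the reserve tuple are unavailable, or if $\vol(A)>1/(2\kappa)$.
\end{definition}

A layer serves many probes, so its unrevealed outcomes are known to avoid $A$. The factor $\hat S$ removes the effect of this conditioning.

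\section{Algorithms}\label{sec:alg}

\subsection{Barycentric stitching}

The transitions of the first pile form one stack in each $h$-cell. Given a query $z$, consider the $2^d$ cells with the same label that are diagonally adjacent to the cell of $z$. Let $z_e$, $e\in\{-1,1\}^d$, be the state-action pairs on top of their stacks. Each closed orthant around $z$ contains one of them, so no hyperplane strictly separates $z$ from them. Hence there is a probability vector $(\lambda_e)$ with
\begin{equation}\label{eq:bary}
\sum_e\lambda_e(z_e-z)=0 .
\end{equation}
Draw $e$ from $\lambda$, remove that transition from its stack, and reveal its outcome $y$. This is the proposal, and its density is
\[
q(y)=\sum_e\lambda_e\,p(y|z_e).
\]
The round fails if one of the stacks is empty. The algorithm \textsc{Stitch} answers with the first proposal.

\subsection{Corrected stitching}

The algorithm \textsc{Correct} is used for $\beta>2$. After each proposal it estimates $q(y)-p(y|z)$ and $1/q(y)$.

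\paragraph{Estimate of the difference.}
Let $\Lambda_j$, $j\in\{0,\dots,r\}^d$, be the tensor-product Lagrange polynomials of the grid $\{0,\dots,r\}^d$. Set
\[
\omega_j=\sum_e\lambda_e\Lambda_j\Big(\frac{z_e-z}s\Big)-\Lambda_j(0),\qquad
\hat R=\sum_j\omega_j\cdot\big(\text{fine probe at }(z+sj,\,y)\big).
\]

\paragraph{Estimate of the reciprocal.}
For $i=1,\dots,\ell^2$, average $\ell^6$ coarse probes at $(z_e,y)$, drawing $e$ afresh from $\lambda$ each time. Clip the average to $[1/(2\kappa),2\kappa]$ and call the result $\hat q_i$. Set
\[
\hat I=\frac1{2\kappa}\sum_{j=0}^{\ell^2}\ \prod_{i=1}^j\Big(1-\frac{\hat q_i}{2\kappa}\Big).
\]

\paragraph{Acceptance.}
The proposal is accepted with probability $(1-\hat R\hat I)/2$, which we show lies in $[1/4,3/4]$ for large $n$. When $\hat R=0$, we do not compute $\hat I$, and no coarse probe is made.

After any failure, both algorithms answer arbitrarily.

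\section{Main Results}

\subsection{Assumptions}

The $C^\beta$ norm is the largest of the suprema of the derivatives of order at most $r$ and the $(\beta-r)$-H\"older constants of those of order $r$. Fix $\beta>0$, $L>1$ and $\nu>0$.
\begin{description}
\item[(A1)] $1/\kappa\le p(y|z)\le\kappa$ for all $z$ and $y$.
\item[(A2)] For each label, $(z,y)\mapsto p(y|z)$ has $C^\beta$ norm at most $L$.
\item[(A2$'$)] For each label and each $y$, $z\mapsto p(y|z)$ has $C^\beta$ norm at most $L$.
\item[(A3)] For each label, every axis-parallel cube $B\subset\T^d$ with $n\vol(B)\ge\ell^2$ contains at least $\nu n\vol(B)$ design points.
\end{description}
Assumption (A2$'$) is a weaker alternative to (A2), of the kind used for strongly smooth MDPs in \cite{maran}. Assumption (A3) is a bound on the dispersion that appears in the analysis of MFMC. For a suitable $\nu$, it holds for grids. By a Chernoff bound, it also holds with probability tending to one for an i.i.d.\ design whose density is bounded below. That density need not be known or smooth.

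Under (A2), $\alpha$ is given by \eqref{eq:alpha}. Under (A2$'$), we set $\alpha=2\min(\beta,2)/d$.

\subsection{What a batch can simulate}

\begin{theorem}\label{thm:upper}
Assume (A1), (A3), and either (A2) or (A2$\,'$). Use \textsc{Correct} under (A2) with $\beta>2$, and \textsc{Stitch} otherwise. There are constants $c,C>0$ such that, if
\[
m\le\min\{cn,\ n^\alpha(\log n)^{-C}\},
\]
then the error tends to zero as $n\to\infty$, uniformly over densities, designs and learners.
\end{theorem}

Here and below, constants depend only on the dimensions, $|\mathcal A|$, $\beta$, $L$, $\kappa$ and $\nu$. The proof is in Appendix~\ref{app:upper}.

\begin{remark}[Trajectory data]
Suppose that the batch is one trajectory of an unknown stationary Markov policy whose action density is bounded below. By (A1), the state chain approaches its stationary law at rate $(1-1/\kappa)^t$. Keeping one transition in every $C\log n$ thus gives a sample within $o(1)$, in total variation, of an i.i.d.\ batch with design density bounded below. Theorem~\ref{thm:upper} then applies with $n/(C\log n)$ in place of $n$.
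\end{remark}

\subsection{What a batch cannot simulate}

Let $\delta(n,m)$ be the smallest worst-case error of any emulator, when the design is i.i.d.\ uniform. The worst case is over learners and over densities that satisfy (A1) and the chosen smoothness assumption.

\begin{theorem}\label{thm:lower}
Under either (A2) or (A2$\,'$), there is a constant $C$ such that $\delta(n,m)\to1$ if $m\ge n^\alpha(\log n)^C$, or if $m/n\to\infty$. This holds already for the learner that runs a single trajectory from a uniform initial state, with a fixed label and uniform continuous actions.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For finite action spaces it uses no interaction, and applies to every randomized map from batches to trajectories of length $m$. Comparing $\alpha$ with $1$ gives the following.

\begin{corollary}\label{cor:threshold}
Assume (A1) and an i.i.d.\ uniform design.
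\begin{enumerate}
\item[(i)] Under (A2), $\delta(n,\lfloor cn\rfloor)\to0$ for some $c>0$ if $\beta>\beta^*$. If $\beta<\beta^*$, then $\delta(n,\lfloor cn\rfloor)\to1$ for all $c>0$.
\item[(ii)] Under (A2$\,'$), the first conclusion holds if $d\le3$ and $\beta>d/2$. The second holds if $d\ge5$ or $\beta<d/2$.
\end{enumerate}
\end{corollary}

The table below gives the exponent of $n$ in the number of steps guaranteed by each approach, under (A2) with finite actions and known costs ($k=d$). The last column cannot be improved.
\begin{center}
\begin{tabular}{cc|ccc}
$d$&$\beta$&Fitted density&\textsc{Stitch}&Optimal\\\hline
3&2&$2/5$&$1$&$1$\\
6&3&$1/3$&$2/3$&$6/7$\\
6&4&$2/5$&$2/3$&$1$\\
10&6&$3/8$&$2/5$&$46/55$
\end{tabular}
\end{center}

\section{Application to Policy Search}

Consider any of the gradient, Newton or risk-sensitive algorithms of \cite{source}. Replace each call to MFMC by truncated rollouts through our emulator. Draw the initial states from a bounded density, and add independent noise of bounded density to the continuous actions, if there are any. The resulting procedure is a learner, so Theorem~\ref{thm:upper} applies.

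\begin{corollary}
Suppose that the assumptions of Theorem~\ref{thm:upper} hold and that the total number of rollout steps is within its budget. Then the joint law of all the iterates is within $o(1)$, in total variation, of their law when the rollouts are made on the real system.
\end{corollary}

Real rollouts give conditionally unbiased estimates of the truncated cost of the randomized policy. Any guarantee that holds for them with probability $1-\epsilon$ therefore holds from the batch with probability $1-\epsilon-o(1)$, with no assumption on the bias. This statement covers a number of iterations that grows with $n$. It does not concern infinitely many iterations on a fixed batch.

\section{Conclusions}

For periodic systems with smooth, positive transition densities, we found how many simulator calls a uniformly sampled batch can replace, up to logarithms. Stitching alone attains the optimal exponent when $\beta\le2$ or $d\le4$. In the other jointly smooth cases, the exponent is attained with an additional rejection step. We did not determine the logarithmic factors, and in particular whether a linear number of calls is possible at $\beta=\beta^*$. Domains with a boundary and deterministic continuous actions also remain open.

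\appendix
\section*{Appendix}

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. The phrase ``with high probability'' and the notation $O_P$ are uniform over densities, learners and emulators.

\begin{lemma}[Counting]\label{lem:count}
Let $E_1,E_2,\dots$ be events adapted to a filtration, and let $\pi_i$ be the conditional probability of $E_i$ given the past. With probability at least $1-2e^{-\ell^2}$, for all $j$,
\[
\tfrac12\sum_{i\le j}\pi_i-\ell^2\le\sum_{i\le j}\ind_{E_i}\le2\sum_{i\le j}\pi_i+\ell^2 .
\]
\end{lemma}
\begin{proof}
The processes $\exp\sum_{i\le j}(\ind_{E_i}-2\pi_i)$ and $\exp\sum_{i\le j}(\pi_i/2-\ind_{E_i})$ are nonnegative supermartingales. Apply the maximal inequality to each.
\end{proof}

\section{Analysis of the emulator}\label{app:upper}

Fix the design. By (A3), every cube of side at least $h$ contains at least $cn$ times its volume in transitions of each pile. Each stack thus holds at least $cnh^d$ transitions. For $\rho\in\{s,\bar s\}$, each $\rho$-cell has at least $cn\rho^d$ tuples. The layers take at most $2n\rho^d/\ell$ of them, so the reserve also has at least $cn\rho^d$. Put $\tau=ns^D$. By \eqref{eq:scales} and $k\ge1$,
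\begin{equation}\label{eq:sizes}
\eta\le\tau\le n^{-c},\qquad n\rho^d\ge n^c,\qquad
N\rho^k\asymp\begin{cases}\eta\ell^3&(\rho=s),\\ 1&(\rho=\bar s).\end{cases}
\end{equation}

We analyze an \emph{ideal} emulator, which knows $p$ and uses it only to repair failures. A failed probe returns $p(y|z')$. A round that meets an empty stack draws its proposal from $p(\cdot|z)$ and takes $\hat R=0$. The ideal and the actual emulator coincide until the first failure.

Conditionally on all that has been drawn or revealed so far, the unrevealed outcomes are independent. Those in a stack or a reserve have density $p(\cdot|z^l)$. Those in a layer with opened set $A$ have density
\begin{equation}\label{eq:fresh}
\frac{p(\cdot|z^l)\ind_{A^c}}{S_A(z^l)},\qquad\text{where } S_A(z)=\int_{A^c}p(y|z)\,dy .
\end{equation}
This follows by induction. Each operation is chosen from the past, and what it reveals is a separate function of each outcome.

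We give three lemmas before proving the theorem.

\begin{lemma}[Probes]\label{lem:probe}
Assume (A1) and (A2). Given the past, a probe at $(z',y)$ and scale $\rho$ has mean $p(y|z')+O(\rho^\beta)$, and its absolute value is at most $C\ell^2/(N\rho^k)$. It has a hit with probability at most $Cn\rho^D$, and more than $\ell^2$ hits with probability at most $Ce^{-\ell^2}$.
\end{lemma}
\begin{proof}
A failed probe has no hits, and the claims hold for it because $N\rho^k\le C$.

Otherwise $S_A\ge1/2$. The number $H$ of hits is a sum of independent indicators with mean at most $CN\rho^k\le C$. This gives both probability bounds, the second through $\E e^H\le C$. The bound on the value follows from $|\hat g|\le CH/(N\rho^k)$, the truncation, and $|\hat S|\le2$.

The functions $S_A$ and $g=p/S_A$ have $C^\beta$ norm at most $C$. By \eqref{eq:fresh}, the term of a selected tuple in $\hat g$ has mean
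\[
\sum_iw_i\int_{B'}\Phi(y,y')\,g(z^i,y')\,dy' .
\]
This functional of $g$ is bounded by $C\sup_{B\times B'}|g|$, and it evaluates polynomials of degree at most $r$ exactly at $(z',y)$. By Taylor's theorem it equals $g(z',y)+O(\rho^\beta)$. Before truncation $|\hat g|\le C\rho^{-k}$, so truncation changes the mean by at most $C\rho^{-k}e^{-\ell^2}=O(\rho^\beta)$. Similarly, $\E\hat S=S_A(z')+O(\rho^\beta)$. The claim on the mean follows because $\hat g$ and $\hat S$ are independent.
\end{proof}

\begin{lemma}[One answer]\label{lem:answer}
Given the past and the query $z$, the answer of the ideal emulator has density $p(y|z)(1+O(\varepsilon))$, uniformly in $y$. Here $\varepsilon=h^{\min(\beta,2)}$ for \textsc{Stitch}, and $\varepsilon=h^2s^{\beta-2}+h^2\bar s^\beta$ for \textsc{Correct}. Every round accepts with probability at least $1/4$.
\end{lemma}
\begin{proof}
By \eqref{eq:bary} and Taylor's theorem in $z$,
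\begin{equation}\label{eq:qp}
|q(y)-p(y|z)|\le Ch^{\min(\beta,2)} .
\end{equation}
This uses only (A2$'$). With (A1), it proves the claim for \textsc{Stitch}.

For \textsc{Correct}, consider a round with nonempty stacks, and condition on the past and on its proposal $y$.

\emph{The difference.} By \eqref{eq:bary}, $|\omega_j|\le C\eta$. Lemma~\ref{lem:probe} and \eqref{eq:sizes} then give $|\hat R|\le C/\ell$. For every polynomial $P$ of degree at most $r$,
\[
\sum_j\omega_jP(z+sj)=\sum_e\lambda_eP(z_e)-P(z).
\]
Apply this to the Taylor polynomial of $p(y|\cdot)$ at $z$. The remainder contributes $O(\eta s^\beta)$ on the left. It contributes $O(h^\beta)$ on the right, and $h^\beta\le\eta s^\beta$ since $\beta>2$. Together with Lemma~\ref{lem:probe} and \eqref{eq:qp}, this gives
\begin{equation}\label{eq:R}
\E\hat R=q(y)-p(y|z)+O(h^2s^{\beta-2}),\qquad|\E\hat R|\le Ch^2 .
\end{equation}

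\emph{The reciprocal.} Each coarse probe is bounded by $C\ell^2$. After averaging over $e$, it has conditional mean $q(y)+O(\bar s^\beta)$, and $q(y)\in[1/\kappa,\kappa]$. By Azuma's inequality, an average of $\ell^6$ probes is clipped with probability at most $2e^{-c\ell^2}$. Hence each $\hat q_i$ has mean $q(y)+O(\bar s^\beta)$ given the earlier ones. The factors $1-\hat q_i/(2\kappa)$ lie in $[0,1-1/(4\kappa^2)]$, so $0\le\hat I\le2\kappa$. Taking conditional expectations one factor at a time bounds $\E\hat I$ between two geometric sums, and yields
\begin{equation}\label{eq:I}
\E\hat I=1/q(y)+O(\bar s^\beta).
\end{equation}

\emph{The acceptance.} We have $|\hat R\hat I|\le1/2$. Let $\hat I$ denote the value that would be computed, whether or not $\hat R=0$. This does not change the product. The two estimates use different piles, so they are conditionally independent. By \eqref{eq:R} and \eqref{eq:I}, the round proposes and accepts $y$ with sub-density
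\[
\tfrac12\,q(y)\big(1-\E\hat R\;\E\hat I\big)=\tfrac12\,p(y|z)\big(1+O(\varepsilon)\big).
\]
The right-hand side is also valid for a round with an empty stack. Sum over rounds, weighting each by the probability of reaching it. The answer then has density $Z\,p(y|z)(1+O(\varepsilon))$ for some $Z$ that does not depend on $y$. Integrating over $y$ gives $Z=1+O(\varepsilon)$.
\end{proof}

\begin{lemma}[No failure]\label{lem:fail}
If $m\le cn$ with $c$ small enough, then with high probability nothing fails.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:answer}, answers have conditional density at most $2\kappa$. Given the past up to $z_t$, the query $z_{t+1}$ therefore falls in a given $\rho$-cell with probability at most $3\kappa^2\rho^d$. Call a round \emph{flagged} if one of its fine probes has a hit. Given the proposal, this has probability at most $C\tau$.

We apply Lemma~\ref{lem:count} to the polynomially many cells and boxes at the three scales. With high probability, the following bounds all hold.
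\begin{enumerate}
\item[(a)] Each $\rho$-cell receives at most $C(m\rho^d+\ell^2)$ queries. It hosts at most $C(m\rho^d+\ell^2)$ rounds, by the lower bound of Lemma~\ref{lem:count} applied to acceptances.
\item[(b)] At most $C(m\rho^D+\ell^2)$ rounds have their query and proposal in a given box, since proposals have density at most $\kappa$.
\item[(c)] Each $\rho$-cell hosts at most $C(\tau n\rho^d+\ell^2)$ flagged rounds. Each box hosts at most $C\ell^2$ of them, since $\tau(n\rho^D+\ell^2)\le1$.
\item[(d)] No probe has more than $\ell^2$ hits. Here we use Lemma~\ref{lem:probe} and the fact that at most $n$ probes can succeed.
\end{enumerate}
A round only uses cells within a bounded number of cells of its query, and all its probes are at its own proposal. We check that no operation can be the first to fail.

\emph{Stacks.} By (a), the demand on a stack is at most $C(mh^d+\ell^2)$. This is less than its size when $m/n$ is small.

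\emph{Fine probes.} A round makes at most $C$ of them. By (a), a cell receives at most $C(ms^d+\ell^2)$, which is less than its reserve. They open a volume of at most $Cns^d\cdot s^k=C\tau$ in any layer. By (b), a box needs at most $C\ell^2$ layers. By (c) and (d), the number of broken tuples in a layer is at most $C\ell^2(\tau ns^d+\ell^2)=o(N)$.

\emph{Coarse probes.} Until the first failure, these occur only in flagged rounds, with $\ell^8$ per round. By (c) and \eqref{eq:sizes}, a cell receives at most $C\ell^8(\tau n\bar s^d+\ell^2)\le n^{1-c}\bar s^d$ of them. This is less than its reserve. They open a volume of at most $n^{1-c}\bar s^D=o(1)$, and they break at most $\ell^2n^{1-c}\bar s^d=o(N)$ tuples. By (c), a box needs at most $C\ell^{10}<\ell^{11}$ layers.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
The bound of Lemma~\ref{lem:answer} is preserved when we average over the emulator's internal past. It therefore also holds given the transcript alone. Each answer then contributes at most $C\varepsilon^2$ to the Kullback--Leibler divergence between the ideal and the real transcript, because this divergence is at most the $\chi^2$ divergence. By the chain rule, Pinsker's inequality and Lemma~\ref{lem:fail}, the error is at most $C\varepsilon\sqrt m+o(1)$.

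For \textsc{Stitch}, $\varepsilon^2\le\ell^Cn^{-\alpha}$. For \textsc{Correct} with $\beta\le d+1$, we have
\[
\frac{(\beta-2)(d+2)}{d(D+2)}\le\frac\beta D,
\]
so $\bar s^\beta\le\ell^Cs^{\beta-2}$, and again $\varepsilon^2\le\ell^Cn^{-\alpha}$.

Finally, $\beta^*<d+1$ because $k\le d+1$. The exponent at smoothness $d+1$ thus exceeds one. As $\varepsilon$ decreases with $\beta$, we get $n\varepsilon^2\to0$ for all $\beta>d+1$. \qed

\section{Proof of the lower bound}\label{app:lower}

We use the learner of Theorem~\ref{thm:lower}, and densities that do not depend on the label.

\subsection{The case $m/n\to\infty$}

Fix an integer $J$. For $j\le J$, let $p_j(y|z)=1+j(mn)^{-1/4}\cos(2\pi y^{(1)})$, where $y^{(1)}$ is the first coordinate of the outcome. The $J$ laws of the batch are within $o(1)$ of each other, since $n(mn)^{-1/2}\to0$. So are the laws of the emulated transcripts. In a real transcript, the average of $\cos(2\pi y^{(1)}_t)$ identifies $j$ with high probability, since $m^{-1/2}=o((mn)^{-1/4})$. The error is thus at least $1-1/J-o(1)$ for some $j$, and $J$ is arbitrary.

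This also settles the theorem when $\alpha\ge1$. From now on $\alpha<1$. By keeping only the start of the transcript, we may take $m=\lceil n^\alpha(\log n)^{C_0}\rceil\le n$, with $C_0$ a large constant.

The idea is to hide a random signal in $p$. A test that knows the signal can measure how many transitions of a transcript come from observed ones, and how far they have been moved. A real transcript is its own source, so its displacement is zero. An emulator must move its sources to join them into a trajectory.

\subsection{A random transition density}

We now redefine the scales. Let $h=n^{-1/d}$. Boxes have side $s$ in $z$ and side $s'$ in $y$, both reciprocals of integers, with
\[
\begin{array}{ll}
s=s'=1/\lfloor n^{1/d}\rfloor&\text{if }\beta\le2,\\[.5ex]
s=s'\asymp\big(h^2/(n\ell^2)\big)^{1/(D+2)}&\text{if $\beta>2$, under (A2)},\\[.5ex]
s=1/2,\quad s'=n^{-4}&\text{if $\beta>2$, under (A2$'$)}.
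\end{array}
\]
Put $v=(s')^k$, $\tau=ns^dv$, $\eta=(h/s)^2$ and $a=c\,s^\beta\ell^{-2\lceil\beta\rceil}$. In all three cases, $s'\le s$, $\eta\le1$ and $a\eta\ge n^{-\alpha/2}\ell^{-C}$. For large $C_0$, we thus have
\begin{equation}\label{eq:lowscales}
\tau\le n^{-c},\qquad\tau+v\ell^2\le C\eta/\ell^2,\qquad a\le\ell^{-2},\qquad\sqrt m/a\le m\eta/\ell^2 .
\end{equation}

For a transition $\zeta=(z,y)$, let $\xi\in[0,1)^D$ be its rescaled position in its box. Take a smooth function $0\le b\le1$, supported in $(0,1)^D$ and equal to $1$ on $[\ell^{-2},1-\ell^{-2}]^D$, whose derivatives of order $j\le\lceil\beta\rceil$ are $O(\ell^{2j})$.

We use vectors with one block of $D+2$ coordinates per box. Let $\Psi(\zeta)$ equal $b(\xi)(1,\xi,|\xi|^2)$ in the block of $\zeta$, and zero elsewhere. Set
\[
\bar\Psi(z)=\int\Psi(z,y)\,dy,\qquad\Gamma(\zeta)=\Psi(\zeta)-\bar\Psi(z),\qquad p_\sigma(y|z)=1+a\langle\sigma,\Gamma(z,y)\rangle .
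\]
The coordinates of $\sigma$ are i.i.d.\ with density $f(t)\propto(1-t^2)^4$ on $[-1,1]$. Let $\psi=-f'/f$, applied coordinatewise to vectors. Note that $\psi'\ge0$ and $\int\psi'f<\infty$.

Each $p_\sigma$ is a density and equals $1+O(a)$, so it lies in $[1/2,2]$. The derivatives of $p_\sigma-1$ of order $j\le\lceil\beta\rceil$ are $O(a\ell^{2j}s^{-j})$. In the third case, this refers to derivatives in $z$ only. For a small constant in $a$, every $p_\sigma$ therefore satisfies (A1) and the required smoothness assumption.

\subsection{The test statistics}

Write $\zeta_t=(z_t,y_t)$ for the transitions of the transcript. The \emph{sources} $\zeta^l$ are the transitions of the batch in the emulated case, and those of the transcript itself in the real case. In both cases, given the sources and the transcript, $\sigma$ has density proportional to
\[
F(\sigma)=\prod_jf(\sigma_j)\prod_lp_\sigma(y^l|z^l).
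\]

Call a list of transitions \emph{sparse} if no box contains more than $K$ of them. For a large constant $K$, the batch and the real transcript are sparse with high probability. Indeed, any $2j$ indices include $j$ that are pairwise nonadjacent. Each of these transitions has density at most $4$ given the earlier ones. So some box holds $2j$ transitions with probability at most $n(4\tau)^{j-1}$.

\begin{lemma}[Score bound]\label{lem:score}
Condition on the sources and the transcript, and suppose that the sources are sparse. For every vector $G$,
\[
\E\Big(\langle G,\psi(\sigma)\rangle-a\sum_l\frac{\langle G,\Gamma(\zeta^l)\rangle}{p_\sigma(y^l|z^l)}\Big)^2\le C|G|^2 .
\]
\end{lemma}
\begin{proof}
The expression in parentheses is $-\partial_G\log F$. Extended by zero, $F$ is $C^2$ with compact support, so $\int\partial_G^2F=0$. The left-hand side therefore equals
\[
\E[-\partial_G^2\log F]=\sum_jG_j^2\,\E\psi'(\sigma_j)+a^2\,\E\sum_l\frac{\langle G,\Gamma(\zeta^l)\rangle^2}{p_\sigma(y^l|z^l)^2}.
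\]
A box holds at most $K$ sources, a state-action cell holds at most $K/v$, and $|\bar\Psi_j|\le Cv$. Hence $\sum_l|\Gamma_j(\zeta^l)|\le C$ for each $j$. Also $\sum_j|\Gamma_j(\zeta)|\le C$ for each $\zeta$. By the Cauchy--Schwarz inequality, the second term is at most $C|G|^2$.

The bound on $\sum_l|\Gamma_j(\zeta^l)|$ also shows that the log-likelihood is $C$-Lipschitz in $\sigma_j$. The conditional density of $\sigma_j$ is thus at most $Cf$, and $\E\psi'(\sigma_j)\le C$.
\end{proof}

Let $G_0$ and $G_1$ be the sums over $t$ of the vectors
\[
b(\xi_t)(1,0,0)\qquad\text{and}\qquad b(\xi_t)(|\xi_t|^2,-2\xi_t,1),
\]
each placed in the block of $\zeta_t$. The statistics are $T_i=\langle G_i,\psi(\sigma)\rangle/a$, for $i=0,1$. They depend only on $\sigma$ and the transcript. Write $t\sim l$ if $\zeta_t$ and $\zeta^l$ share a box. Then $\sum_l\langle G_i,\Psi(\zeta^l)\rangle=W_i$, where
\[
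W_0=\sum_{t\sim l}b(\xi_t)b(\xi^l),\qquad W_1=\sum_{t\sim l}b(\xi_t)b(\xi^l)\,|\xi_t-\xi^l|^2 .
\]

\begin{lemma}\label{lem:stat}
In both the real and the emulated case, on the event that the transcript is sparse,
\[
T_i=\big(1+O(\ell^{-2})\big)W_i+O_P(m\eta/\ell^2),\qquad i=0,1 .
\]
\end{lemma}
\begin{proof}
Sparsity gives $|G_i|^2\le Cm$. By Lemma~\ref{lem:score},
\[
T_i=\sum_l\frac{\langle G_i,\Psi(\zeta^l)\rangle-\langle G_i,\bar\Psi(z^l)\rangle}{p_\sigma(y^l|z^l)}+O_P(\sqrt m/a).
\]
The terms in $\Psi$ are nonnegative, and they sum to $(1+O(a))W_i$. The terms in $\bar\Psi$ contribute at most $Cv$ times the number of pairs $(t,l)$ whose state-action pairs share a cell.

In the real case, that number has mean at most $m+2m^2s^d$. In the emulated case, it is at most $m(2ns^d+\ell^2)$ with high probability, by Lemma~\ref{lem:count} applied to the design. We conclude by \eqref{eq:lowscales}.
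\end{proof}

\subsection{An emulator must move its sources}

Let $c_1>0$ be a small constant. Call a pair $t\sim l$ \emph{tight} if $|\xi_t-\xi^l|\le c_1\sqrt\eta$. Since $s'\le s$, the transitions of a tight pair are within distance $\varrho=c_1h$ of each other.

\begin{lemma}\label{lem:tight}
In the emulated case, the following holds with high probability. If the transcript is sparse, there are at most $m(1-1/(2\ell))$ tight pairs.
\end{lemma}
\begin{proof}
\emph{Case $d_{\mathcal U}\ge1$.} Here $n\varrho^{d_{\mathcal X}}\ge n^c$. Apply Lemma~\ref{lem:count} to a grid in $\mathcal X$. With high probability, every ball of radius $\varrho$ in $\mathcal X$ contains at most $Cn\varrho^{d_{\mathcal X}}$ design states, where $C$ does not depend on $c_1$.

Given the batch, the past and $x_t$, the continuous action is uniform. So $z_t$ is within $\varrho$ of a design point with probability at most $Cn\varrho^d=Cc_1^d$. By Lemma~\ref{lem:count} and the sparsity of the batch, there are at most $K(Cc_1^dm+\ell^2)$ tight pairs. This is at most $m/2$ for small $c_1$.

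\emph{Case $d_{\mathcal U}=0$.} Here $k\ge d$. Draw an arc $l\to l'$ if the next state in $y^l$ is within $2\varrho$ of $x^{l'}$. Given $\sigma$ and the design, each arc has probability at most $2(4\varrho)^d$, which is at most $e^{-2}/n$ for small $c_1$. Arcs with distinct tails are independent. The expected number of paths on $\ell$ distinct vertices is thus at most $ne^{-2(\ell-1)}$, so with high probability there is none.

Call $l$ \emph{exceptional} if it lies on a directed cycle (loops included), or if $\zeta^l$ is within $2\varrho$ of another source. The expected number of exceptional indices is at most $\sum_{j\ge1}e^{-2j}+Cn^2\varrho^D\le C$. With high probability there are at most $\ell$ of them. If the transcript is sparse, they take part in at most $K\ell$ tight pairs.

Each time $t$ has at most one nonexceptional tight partner. Suppose that $\ell$ consecutive times all had one. Since $x_{t+1}$ is the next state in $y_t$, these partners would form a directed walk. The walk avoids all cycles, so it would be a path on $\ell$ distinct vertices, which we have excluded. The number of tight pairs is therefore at most $m-\lfloor m/\ell\rfloor+K\ell\le m(1-1/(2\ell))$.
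\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $\mathcal E_\sigma$ be the set of sparse transcripts for which
\[
T_0\ge m\Big(1-\frac1{8\ell}\Big)\qquad\text{and}\qquad T_1\le\frac{c_1^2\,m\eta}{8\ell}.
\]

In the real case, each $\zeta_t$ has density at most $4$, so $b(\xi_t)<1$ has probability $O(\ell^{-2})$. The diagonal terms then give $W_0\ge m-O_P(m/\ell^2)$. The diagonal terms of $W_1$ vanish. For $t<t'$, the pair $z_{t'}$ falls in the cell of $z_t$ with probability at most $2s^d$. Given this, $y_{t'}$ falls in the cell of $y_t$ with probability at most $2v$. Thus $\E W_1\le Cm\tau\le Cm\eta/\ell^2$. By Lemma~\ref{lem:stat}, the real transcript lies in $\mathcal E_\sigma$ with high probability.

In the emulated case, suppose that the transcript is sparse and meets the condition on $T_0$. Outside an event of vanishing probability, Lemma~\ref{lem:stat} gives $W_0\ge m(1-1/(4\ell))$. Each pair contributes at most $1$ to $W_0$. By Lemma~\ref{lem:tight}, the pairs that are not tight contribute at least $m/(4\ell)$. Hence
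\[
W_1\ge\frac{c_1^2\,m\eta}{4\ell},
\]
and by Lemma~\ref{lem:stat} the condition on $T_1$ fails. So the emulated transcript lies in $\mathcal E_\sigma$ with probability $o(1)$.

These probabilities are averaged over $\sigma$, and the bounds are uniform over emulators. For each emulator there is therefore a $\sigma$ at which the two probabilities of $\mathcal E_\sigma$ differ by $1-o(1)$. \qed

\end{document}
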